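# Small Branch-and-Bound Trees for Counterfactual Search Can Require Almost Linearly Many Integer Variables in Query-Independent Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The OCEAN model of Parmentier and Vidal finds optimal counterfactual explanations for $T$ trees of depth $D$ with only $TD$ binary variables. We prove that this saving can make branch-and-bound exponentially longer, and that reformulation cannot prevent it when the constraints are independent of the query.

For fixed $\varepsilon\in(0,1/2]$, large $T$ and $D\ge C_\varepsilon\log T$, we construct an ensemble with $N$ nodes, on binary and categorical features, and a family of queries. Branching on OCEAN's node variables proves optimality for each query with at most $N^2$ leaves. Every polynomial-size, query-independent linear formulation with at most $N^{1-\varepsilon}$ integer variables needs $2^{\Omega(\varepsilon^2TD)}$ leaves on some query. This holds for unbounded integer variables and arbitrary polyhedral disjunctions on them. The threshold is optimal up to $\varepsilon$, and the exponent $TD$ up to a constant factor.

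A second construction uses only binary features. There, such formulations with at most $N^{1/2-\varepsilon}$ integer variables retain a constant relative gap after polynomially many branchings. Both bounds concern pure branch-and-bound: we show that polynomially many lift-and-project cuts solve the same instances.

## 1. Introduction

A counterfactual explanation tells a person which changes would reverse an automated decision. Calling it optimal is a promise that no cheaper change exists, and a mixed-integer solver supports this promise with a search tree. A good model should therefore admit small search trees.

For tree ensembles, the models of Cui et al. (2015) and Kanamori et al. (2020) have a binary variable for each leaf. Parmentier and Vidal (2021) showed that one binary variable per level of each tree is enough. Their model, OCEAN, has linear size and was much faster in their experiments.

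Integer variables also determine what a solver may branch on. Reducing their number shortens complete enumeration, but it may remove short proofs of optimality. If this happens, three repairs come to mind:

(a) Change the encoding, or strengthen the relaxation with more constraints and continuous variables.

(b) Use an intermediate number of integer variables, such as the square root of the number of nodes.

(c) Use general integer variables and richer branching rules.

We show that short proofs can indeed disappear, and that the three repairs together do not restore them. Our lower bounds concern linear formulations that are built once for the ensemble, so that the query changes only the objective. The search tree may depend on the query in any way.

**Our results are the following.**

1. For large $T$ and $D\ge C_\varepsilon\log T$, we give an ensemble with $N$ nodes and queries that OCEAN certifies with $N^2$ leaves once its node variables are declared binary. Every polynomial-size formulation with at most $N^{1-\varepsilon}$ integer variables needs $2^{\Omega(\varepsilon^2TD)}$ leaves on one of these queries (Theorem 1). Thus $TD$ integer variables suffice for correctness, while efficient branching needs nearly $N$.

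2. On binary features with weighted $l_1$ costs, we give ensembles and queries for which $N$ leaves suffice when the node variables are binary. With at most $N^{1/2-\varepsilon}$ integer variables, polynomial-size formulations and search trees leave a constant relative gap on some query (Theorem 2).

3. Lift-and-project cuts on OCEAN's level variables simulate branching on its node variables with overhead $D$ (Theorem 3). The lower bounds therefore cannot be extended to unrestricted branch-and-cut.

## 2. Background

### 2.1 Mixed Integer Programming

Fix an ensemble and a target class, and let $X$ be the set of points assigned to that class. A *query* $a$ specifies a cost $f_a:X\to\mathbb R$. Logarithms without a subscript are in base two.

An *$(m,k)$-formulation* for a family of queries consists of:

- a polyhedron $Q$ defined by $m\ge1$ inequalities and any number of equations;
- $k$ distinguished coordinates $z(p)$ of $p\in Q$, called the integer variables;
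- for each $x\in X$, a point $p_x\in Q$ with $z(p_x)\in\mathbb Z^k$;
- for each query $a$, an affine objective $c_a$ with $c_a(p_x)=f_a(x)$ for all $x\in X$.

Only $c_a$ depends on the query. The coefficients and the number of continuous variables are unrestricted. This is the notion of formulation used by Schade et al. (2023), except that we do not require the mixed-integer optimum to be correct.

A *certificate of the bound $\beta$ with $s$ leaves* is a list of polyhedra $R_1,\dots,R_s\subseteq\mathbb R^k$ that covers all the vectors $z(p_x)$ and satisfies
$$c_a(p)\ge\beta\qquad\text{whenever }p\in Q\text{ and }z(p)\in R_1\cup\dots\cup R_s .$$
The leaves of any branch-and-bound tree with dual bound $\beta$ form such a certificate. This includes variable branching, general splits with arbitrary coefficients, and multiway polyhedral disjunctions on $z$.

### 2.2 Counterfactual Explanations in Tree Ensembles

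We use binary and categorical features, with one-versus-all splits on categories. As in Parmentier and Vidal (2021), a query assigns a cost to each value of each feature, and $f_a$ is the sum of these costs. Our costs are nonnegative and vanish at the point to be explained, called the origin.

OCEAN has a flow variable $y_v$ for each node $v$, and a variable $\lambda_{td}$ for each level $d$ of each tree $t$. Write $l(v),r(v)$ for the children of $v$, and $\mathcal V_{td}$ for the internal nodes of that level. The constraints are
$$y_{\rm root}=1,\qquad y_v=y_{l(v)}+y_{r(v)},\tag{1}$$
$$\sum_{v\in\mathcal V_{td}}y_{l(v)}\le\lambda_{td},\qquad\sum_{v\in\mathcal V_{td}}y_{r(v)}\le1-\lambda_{td},\tag{2}$$
$$y_{r(v)}\le x_{[v]}\le1-y_{l(v)},\tag{3}$$
where $x_{[v]}$ is the variable of the binary feature or category tested at $v$. The category variables $\nu^j$ of each categorical feature sum to one. All variables lie in $[0,1]$, and a linear constraint on the leaf flows enforces the vote.

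We write **OCEAN-$\lambda$** for the model in which only $\lambda$ is binary. This is the version with logarithmically many integer variables. We write **OCEAN-$y$** for the same model with $y$ also declared binary. The two have the same linear relaxation, with $O(N)$ inequalities on our instances.

**Related studies.** Mišić (2020) gave a formulation for tree ensembles with binary variables for the feature splits. Khouna et al. (2026) compare several solution paradigms and report that a constraint programming model with Boolean leaf variables performs best overall.

In integer programming, the effect of an encoding on branching is studied by Yıldız and Vielma (2013), Huchette and Vielma (2017) and Dash et al. (2018). Dadush and Tiwari (2020) and Gläser and Pfetsch (2023) prove strong lower bounds for branching on general disjunctions, in each case for specified programs. Cevallos et al. (2018) and Schade et al. (2023) treat all small formulations of a problem, but bound the number of integer variables needed for *correctness*. Such bounds cannot exceed $TD$ here. We know of no earlier lower bound on search trees that holds for every small formulation with almost linearly many integer variables, on instances where linearly many make the search polynomial.

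**Origin of the techniques.** Turning dual solutions into coverings goes back to Yannakakis (1991). Our spread sets are the blockwise-dense sets of Göös et al. (2016, 2017). The use of spread to realize a prescribed pattern follows the full-range argument of Lovett et al. (2022). Göös et al. (2018) use parity constraints on expanders for extended formulations, where we use flows. The cost in Section 3.3 is a variant of the unique-disjointness construction of Fiorini et al. (2015). Theorem 3 adapts the simulation of branching by cuts of Dash (2005) and Basu et al. (2023).

## 3. Methodology

Our ensembles have two classes and use soft voting with equal weights. If there are $T'$ trees, an *accepting* leaf gives the target class probability $\frac12+\frac1{2T'}$, and a *rejecting* leaf gives it probability zero. The target wins exactly when every tree accepts. There are no ties, so the vote can be written as a weak inequality. Setting the flow of a rejecting leaf to one makes the linear relaxation infeasible.

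### 3.1 Sliding Windows

The first construction has integer parameters $n,r,b$, with $n$ even. Put $B=2^b$.

Let $G$ be a cubic graph on $[n]$ in which every set $S$ of at most $n/2$ vertices has at least $|S|/6$ outgoing edges. Such graphs exist for all large even $n$ (Bollobás, 1988). Replace each edge by a path of $r$ edges. We call the vertices of the new graph *sites*, its edges *links*, and the original vertices *terminals*.

**Binary features.** Terminal $i$ owns $r$ blocks of $b$ binary features. Together they encode a word $u_i\in\Omega=[B]^r$.

Each site has a *window* of $r$ blocks. On the path from $i$ to $i'>i$, the window at position $h\in\{0,\dots,r\}$ consists of the first $r-h$ blocks of $i$ and the last $h$ blocks of $i'$. The two windows at the ends of a link therefore contain $r+1$ blocks in total.

**Categorical features.** Site $w$ has a feature $F_w$, with one category for each value of its window. Link $e$ has a feature $F_e$, with one category for each value of its $r+1$ blocks. Each of these features also has a default category, which is its value at the origin.

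**Trees.** For each link $e$ and each end $w$ of $e$, one tree performs four steps:

1. It reads the $rb$ bits of the window of $w$.
2. It rejects unless $F_w$ equals the value read.
3. It reads the remaining block of $e$.
4. It accepts if $F_e$ equals the value of the $r+1$ blocks, and rejects otherwise.

There are $3rn$ trees of depth $(r+1)b+2$. A counterfactual is determined by its words, which are arbitrary, so we identify $X$ with $\Omega^n$.

### 3.2 Objective Function

A *state* of a site specifies, for each incident link, an integer amount in $[-n,n]$ sent along it. The total amount sent must be $-1$, $0$ or $n/2$ at a terminal, and $0$ at any other site. A state with total $n/2$ is a *token*. The all-zero state is *idle*.

A query consists of one table $g_w$ per site, mapping the values of its window to states. Thus each $u\in\Omega^n$ gives every site a state. A link is *violated* if the amounts sent by its two ends do not sum to zero.

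For a terminal $i$, a non-default category $j$ of $F_i$ costs $1$ unless $g_i(j)$ is a token. A category of $F_e$ costs $n$ if it makes $e$ violated. Every other cost is zero. Hence
$$f_a(u)=n-\#\{\text{tokens}\}+n\cdot\#\{\text{violated links}\}.\tag{4}$$

If no link is violated, the totals sent by all sites sum to zero. Two tokens would make this sum at least $n-(n-2)>0$. So $f_a\ge n-1$ everywhere. Our family consists of all queries whose optimum is $n-1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $T\ge C/\varepsilon$ and $D\ge C\varepsilon^{-2}\log T$. The parameters above can be chosen so that the ensemble has at most $T$ trees of depth at most $D$ and, with $N$ its number of nodes:*

*(i) for every query in the family, OCEAN-$y$ certifies the optimal value $n-1$ by variable branching with at most $N^2$ leaves;*

*(ii) for every $(m,k)$-formulation with $k\le N^{1-\varepsilon}$, there is a query in the family for which every certificate of a bound $\beta>n-1-1/m$ has at least*
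$$\frac{2^{\varepsilon^2TD/15000}}{m+1}$$
*leaves.*

Part (i) uses at most $2N$ binary variables, so the threshold in (ii) is optimal up to $\varepsilon$. Part (ii) applies to OCEAN-$\lambda$, where complete enumeration has at most $2^{TD}$ leaves. For fixed $\varepsilon$ the exponent is therefore optimal up to a constant factor.

The parameter $\varepsilon$ may also tend to zero. Taking $D=\lceil\log^2T\rceil$ and $\varepsilon=\sqrt{C/\log T}$ gives $T^{\Omega(T)}$ leaves for polynomial-size formulations, up to a threshold of $N^{1-o(1)}$ integer variables.

The proof compares two amounts of information. By duality, a leaf of any certificate can be replaced by one halfspace in $\mathbb R^k$, and about $k\log|X|$ bits specify which solutions it contains. A random table has $B^r$ entries, which is almost $N$ because neighboring windows overlap so heavily. The halfspaces are too few to adapt to the tables, and a leaf that handles many idle points must essentially fix words outright. Expansion forces it to fix a constant fraction of them, since otherwise a token can route its flow around the fixed terminals.

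### 3.3 Binary Features and Optimality Gaps

The second construction has a lower threshold on $k$. It needs no categorical features and bounds the remaining gap at every stage of the search.

Take $n$ words $u_i\in\Omega=\{0,1\}^b$. For each $i$, one tree reads $u_i$. For each pair $i<i'$, one tree reads $u_i$ and $u_{i'}$. Each branch then tests a binary *marker* feature used nowhere else, and accepts if the marker equals one.

The origin is the zero vector. A query consists of sets $A_i\subseteq\Omega$, and $u_i$ is a *token* if $u_i\in A_i$. A marker of the tree for $i$ has weight $1$ unless its word is a token. A marker of a pair tree has weight $n$ if both its words are tokens. All other weights are zero, and the cost is the weighted $l_1$ distance to the origin.

If $u$ has $j$ tokens and only the necessary markers are set, its cost is
$$f_a(u)=n-j+n\binom j2.\tag{5}$$
Again we keep the queries whose optimum is $n-1$.

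**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ such that, for $n\ge4$ and $b\ge C_\varepsilon\log n$, this ensemble with $N$ nodes satisfies:*

*(i) for every query in the family, OCEAN-$y$ certifies the optimal value $n-1$ by variable branching with at most $N$ leaves;*

*(ii) for every $(m,k)$-formulation with $k\le N^{1/2-\varepsilon}$, there is a query in the family for which every bound $\beta$ certified with $s$ leaves satisfies*
$$\beta\le n\left(1-\frac{\varepsilon^2}{4\log_N(Nsm)}\right).$$

If $s,m\le N^d$ for a fixed $d$, the relative gap is at least $\varepsilon^2/(8d+4)-O(1/n)$. Closing it requires $sm\ge N^{\varepsilon^2n/4-1}$.

### 3.4 Cutting Planes

A *lift-and-project cut on $\lambda_{td}$* is an inequality that holds on both faces $\lambda_{td}=0$ and $\lambda_{td}=1$ of the current relaxation. It may involve continuous variables, and later cuts may build on it.

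**Theorem 3.** *Consider any ensemble of depth at most $D$ and any affine objective. Suppose that OCEAN-$y$ proves a bound $\beta$ with $s$ leaves by branching on individual $y$ variables. Then at most $(s-1)D$ successive lift-and-project cuts on the $\lambda$ variables raise the value of the relaxation of OCEAN-$\lambda$ to at least $\beta$.*

In particular, $N^2D$ cuts suffice for each query of Theorem 1. The theorem asserts that these cuts exist, not that a solver will find them.

## 4. Discussion

The number of integer variables that makes a model correct can be exponentially smaller than the number that makes branching efficient. In the worst case, OCEAN's logarithmic count cannot be combined with the branching power of node variables in any small query-independent linear formulation. Declaring the node variables binary keeps both kinds of branching available and adds no constraint. When they remain continuous, Theorem 3 shows that cuts can take their place.

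Our ensembles are constructed rather than trained, and the constants are large. We make no claim about running times on standard data sets. The lower bounds also do not cover query-dependent constraints or presolve.

Two quantitative questions remain open. One is the correct dependence on $\varepsilon$ in Theorem 1. The other is whether the constant gap of Theorem 2 persists up to $N^{1-\varepsilon}$ integer variables.

## Supplementary Material – Proofs

### A. Two General Lemmas

**Lemma 1 (test sets).** *Fix an $(m,k)$-formulation and a finite set $V\subseteq X$ with $|V|\ge\max(2,m)$. There is a family $\mathcal E$ of at most $|V|^{2k+5}$ subsets of $V$, containing $V$ and independent of the query, with the following property.*

*For each leaf $R$ of a certificate of $\beta$ for a query $a$, there are $H\in\mathcal E$ and functions $\psi_0,\dots,\psi_m:H\to\mathbb R_{\ge0}$ such that:*

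- *$H$ contains every $u\in V$ with $z(p_u)\in R$;*
- *$f_a-\beta=\psi_0+\dots+\psi_m$ on $H$;*
- *$\{u\in H:\psi_h(u)\ge\theta\}\in\mathcal E$ for every $h$ and every $\theta>0$.*

**Proof.** Let $\sigma_1,\dots,\sigma_m$ be the slacks of the inequalities of $Q$. Put in $\mathcal E$ all sets $\{u\in V:\ell(z(p_u))\ge0\}$ with $\ell$ affine, and their intersections with one set of the form $\{u:\sigma_h(p_u)\ge\theta\}$.

Halfspaces in $\mathbb R^k$ have VC dimension $k+1$. By Sauer's (1972) lemma, there are at most $(|V|+1)^{k+1}$ sets of the first kind. They include $\emptyset$ and $V$. Each slack has at most $|V|$ nonempty upper level sets. Hence
$$|\mathcal E|\le(|V|+1)^{k+1}(1+m|V|)\le|V|^{2k+5}.$$

If $Q\cap\{z\in R\}$ is empty, take $H=\emptyset$. Otherwise, linear programming duality gives, for all $p\in Q$,
$$c_a(p)-\beta=\ell(z(p))+\sum_{h=1}^m\alpha_h\sigma_h(p),\qquad\alpha_h\ge0.$$
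Here $\ell$ is a nonnegative constant plus a nonnegative combination of the slacks of $R$, so $\ell\ge0$ on $R$. Take $H=\{u:\ell(z(p_u))\ge0\}$, $\psi_0(u)=\ell(z(p_u))$ and $\psi_h(u)=\alpha_h\sigma_h(p_u)$. The three properties follow from the definition of $\mathcal E$. ∎

From now on $V=\Omega^n$, $M=|\Omega|$, and $K\in(1,M]$ is a parameter. For $Z\subseteq[n]$, a nonempty set $P\subseteq V$ is *$Z$-spread* if $u_Z$ is constant on $P$ and
$$|\{u\in P:u_S=\omega\}|\le(K/M)^{|S|}\,|P|\qquad\text{for all }S\subseteq[n]\setminus Z,\ \omega\in\Omega^S.$$
The set $V$ itself is $\emptyset$-spread.

**Lemma 2 (spread subsets).** *Every nonempty $E\subseteq V$ contains a $Z$-spread set $P$, for some $Z$, with $K^{|Z|}\le|V|/|E|$ and $|P|\ge(K/M)^{|Z|}|E|$.*

**Proof.** Among the sets $P=\{u\in E:u_Z=\omega\}$, choose $(Z,\omega)$ to maximize $|P|(M/K)^{|Z|}$. Comparison with supersets of $Z$ shows that $P$ is $Z$-spread. Comparison with $Z=\emptyset$ gives the lower bound on $|P|$. Combining it with $|P|\le|V|/M^{|Z|}$ gives the bound on $|Z|$. ∎

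### B. Proof of Theorem 1

**Parameters.** Let $r=\lceil6/\varepsilon\rceil$, so that $12\le r\le7/\varepsilon$. Let $n$ be the largest even integer not exceeding $T/(3r)$, and let $b=\lfloor(D-2)/(r+1)\rfloor$. For a large enough absolute constant $C$, the graph $G$ exists, $n\ge10$, and
$$n\ge\frac T{6r},\qquad b\ge\frac D{2r},\qquad B\ge n^{900r}.\tag{6}$$
The last inequality follows from $b\ge(C/98)\,r\log T$.

We have $B^{r+1}\le N\le24rnB^{r+1}\le B^{r+2}$. Since $\varepsilon(r+2)\ge6$, the assumption $k\le N^{1-\varepsilon}$ gives
$$k\le B^{r-4}.\tag{7}$$
OCEAN-$\lambda$ satisfies the assumption, because it has $3rn((r+1)b+2)\le B\le N^{1/2}$ integer variables.

**Part (i).** First branch, in turn, on every rejecting leaf and on every accepting leaf whose category of $F_e$ makes $e$ violated. Each child with $y=1$ is infeasible or has bound at least $n$. We continue in the child where all these variables are zero.

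Consider the tree for $(w,e)$. The right children of its tests on $F_w$ now carry total flow one. There is one such child for each non-default category $j$, and its flow is at most $\nu_w^j$ by (3). Since $\sum_j\nu_w^j=1$, these inequalities are all equalities. The same argument identifies the flows of the accepting leaves with $\nu_e$.

Thus $\nu_e$ is a probability distribution on non-default categories that do not violate $e$. By (1), its marginal on the window of either end $w$ is $\nu_w$. The expected amounts sent along $e$ by its two ends therefore cancel. Summing over links,
$$\sum_w\sum_j\nu_w^j\cdot\big(\text{total sent in state }g_w(j)\big)=0.\tag{8}$$

For each terminal $i$ and each $j$ such that $g_i(j)$ is a token, select one $y$ variable that equals $\nu_i^j$. Branch on these $\tau\le N$ variables in a fixed order, stopping as soon as two equal one.

A leaf with two ones is infeasible. If they belong to the same terminal, they contradict $\sum_j\nu_i^j=1$. Otherwise the left side of (8) is at least $2$. At every other leaf, at least $n-1$ terminals have no weight on tokens, so the bound is at least $n-1$. The number of leaves is at most $N+1+\tau+\binom\tau2\le N^2$.

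**Part (ii).** Here $V=X$, $M=B^r$, and we take $K=B$. A point is *idle* if all its sites are idle. By (4), idle points cost $n$. We call a point *optimal* if it costs $n-1$.

A site *touches* a terminal if its window contains a block of that terminal. Each site touches at most two terminals, and each terminal is touched by fewer than $3r$ sites. There are at most $2rn$ sites, each with at most $(2n+1)^3\le n^4$ states.

**Lemma 3 (avoiding a set of terminals).** *For each $Z\subseteq[n]$ with $|Z|\le n/20$, there is an assignment $\pi_Z$ of states that has one token, violates no link, and is idle at every site touching $Z$.*

**Proof.** If all components of $G-Z$ had at most $n/2$ vertices, summing their edge boundaries would give $3|Z|\ge(n-|Z|)/6$. This means $|Z|\ge n/19$, which is false. So $G-Z$ contains a tree on exactly $n/2+1$ vertices. Let its root send one unit to each of its other vertices along the subdivided tree. The root is then a token, and all amounts are at most $n/2$ in absolute value. No site of the subdivided tree touches $Z$. ∎

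Now choose every entry of every table independently and uniformly among the states of its site.

**Lemma 4 (realizing a pattern).** *Fix $Z\ne[n]$ and a $Z$-spread set $P$. Prescribe a state for each site that does not touch $Z$. Let $Y$ count the points of $P$ at which all these sites have their prescribed states. Then*
$$\Pr[Y\le\mathbb EY/2]\le\exp(-B^{r-3}).$$

**Proof.** We use Janson's inequality (Janson et al., 2000, Theorem 2.14). It concerns a ground set whose elements are retained independently, and subsets $\Gamma_u$ of it. Let $I_u$ indicate that all of $\Gamma_u$ is retained, and put $Y=\sum_uI_u$ and $\mu=\mathbb EY$. Then
$$\Pr[Y\le\mu/2]\le\exp\Big(-\frac{\mu^2}{8\Delta}\Big),\qquad\Delta=\sum_{\Gamma_u\cap\Gamma_{u'}\ne\emptyset}\mathbb E[I_uI_{u'}],$$
where the sum runs over ordered pairs, including $u=u'$.

Call a site *free* if it does not touch $Z$. Our ground set consists of the table entries of free sites, and an entry is retained if it holds the prescribed state. The set $\Gamma_u$ consists of the entries read by $u$. Each entry is retained with probability at least $n^{-4}$, and $\mathbb EI_u$ does not depend on $u$.

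Take $u,u'$ independent and uniform in $P$, and let $W$ be the set of free sites on whose windows they agree. Then
$$\Delta/\mu^2\le\mathbb E\big[\mathbf 1_{W\ne\emptyset}\;n^{4|W|}\big].$$

Call a set of sites *separated* if no two of them touch the same terminal. Let $J$ be a maximal separated subset of $W$. Every site of $W$ touches one of the at most $2|J|$ terminals touched by $J$. Hence $|W|\le6r|J|$.

Next fix $u'$ and a separated set $J$ of $j$ free sites. Let $S$ be the set of terminals they touch, so that $S\cap Z=\emptyset$ and $|S|\le2j$. The windows of $J$ are disjoint and cover $rj$ of the $r|S|$ blocks of $S$. Agreement on them leaves $M^{|S|-j}$ possible values of $u_S$. Since $P$ is spread,
$$\Pr[J\subseteq W]\le M^{|S|-j}(B/M)^{|S|}\le B^{(2-r)j}.$$
There are at most $(2rn)^j$ choices of $J$. By (6), $2rn^{24r+1}\le B/16$, and therefore
$$\frac\Delta{\mu^2}\le\sum_{j\ge1}\big(2rn\cdot n^{24r}B^{2-r}\big)^j\le\frac{B^{3-r}}8.\qquad∎$$

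We will prove that, for some query in the family, every certificate as in (ii) satisfies
$$s(m+1)\ge B^{n/25}.\tag{9}$$
This suffices, since (6) gives $nb/25\ge TD/(300r^2)\ge\varepsilon^2TD/15000$. If $m>|V|$, then (9) is trivial. Otherwise let $\mathcal E$ be the family of Lemma 1.

*Choice of the query.* Consider a triple $(E,Z,\omega)$ with $E\in\mathcal E$, $|Z|\le n/20$ and $\omega\in\Omega^Z$. Define
$$E'=\{u\in E:\ u_Z=\omega\text{ and every site touching }Z\text{ is idle at }u\}.$$
Say that the triple *fails* if $E'$ contains a $Z$-spread set but no optimal point.

The set $E'$ depends only on the tables of the sites touching $Z$. Condition on those tables and fix a $Z$-spread subset of $E'$, if there is one. The other tables are still independent and uniform. Apply Lemma 4 with the states prescribed by $\pi_Z$. Each point counted by $Y$ realizes $\pi_Z$ at every site and is thus optimal. So the triple fails with probability at most $\exp(-B^{r-3})$.

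Also apply Lemma 4 to $P=V$ and $Z=\emptyset$, prescribing idle states. Except with the same probability,
$$V\text{ has at least }\tfrac12n^{-8rn}|V|\text{ idle points}.\tag{10}$$

There are at most $|\mathcal E|(M+1)^n\le|V|^{2k+7}$ triples. By (6) and (7),
$$\ln|V|^{2k+8}\le10B^{r-4}\,rn\ln B<B^{r-3}.$$
Hence there is a query for which (10) holds and no triple fails. Fix it. The triple with $E=V$ and $Z=\emptyset$ shows that its optimum is $n-1$, so it belongs to the family.

For this query,
$$\text{every }E\in\mathcal E\text{ with at least }B^{-n/20}|V|\text{ idle points contains an optimal point.}\tag{11}$$
Indeed, Lemma 2 applied to the idle points of $E$ gives a $Z$-spread set with $|Z|\le n/20$. This set lies in the corresponding $E'$, and that triple does not fail.

*Counting leaves.* Consider a certificate of $\beta=n-1-\eta$ with $\eta<1/m$. It covers an optimal point, so $\eta\ge0$. Put $\theta=(1+\eta)/(m+1)$, and note that $\theta>\eta$.

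For each leaf, take $H$ and $\psi_0,\dots,\psi_m$ from Lemma 1. At an idle point of $H$ these functions sum to $1+\eta$, so one of them is at least $\theta$. At an optimal point of $H$ they sum to $\eta$, so all are smaller than $\theta$.

The $s(m+1)$ sets $\{\psi_h\ge\theta\}$ thus belong to $\mathcal E$, cover all idle points, and contain no optimal point. By (10), (11) and (6),
$$s(m+1)\ge\tfrac12n^{-8rn}B^{n/20}\ge B^{n/25}.$$
This proves (9) and the theorem. ∎

### C. Proof of Theorem 2

Here $M=2^b$ and $N=n(4M-1)+\binom n2(4M^2-1)$. We choose $C_\varepsilon$ so that
$$60n\le N\le4n^2M^2\le M^3,\qquad M^\varepsilon>4600\,n^5\ln M.\tag{12}$$

**Part (i).** Branch on the rejecting leaves as before, continuing with all of them at zero. Then branch on the $\tau\le nM$ accepting leaves of single-word trees whose word is a token. Stop as soon as two equal one.

Two ones in the same tree are infeasible. Two ones in different trees fix both words, by (1) and (3). The flow of the corresponding pair tree is then forced to a leaf whose marker has weight $n$, so the bound is at least $n$.

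At every other leaf of the search, at least $n-1$ single-word trees send all their flow to accepting leaves with markers of weight one. By (3), the bound is at least $n-1$. The number of leaves is at most
$$nM+\tbinom n2M^2+1+\tau+\tbinom\tau2\le2nM+3\tbinom n2M^2\le N.$$

**Part (ii).** Let $V=\Omega^n$ be the set of counterfactuals in which only the necessary markers are set. Take $K=M^\varepsilon$. If $m>|V|$, then $\log_N(Nsm)\ge n/3$ and the claim follows from $\beta\le n-1$. Otherwise let $\mathcal E$ be the family of Lemma 1.

*Pieces.* For each subset of $V$, fix a partition into spread *pieces* by applying Lemma 2 repeatedly to what remains. For real $d\ge0$, a *$d$-piece* is one extracted while more than $K^{-d}|V|$ points remain. By Lemma 2, a $d$-piece has $|Z|\le d$ and at least $M^{-d}|V|$ points. The other pieces have at most $K^{-d}|V|$ points in total.

Let $\mathcal P$ consist of $V$, all pieces $P$ of members of $\mathcal E$, and all pieces of the sets $P\cap E$ with such a $P$ and $E\in\mathcal E$. This family is independent of the query, and $|\mathcal P|\le|V|^{4k+13}$.

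*Choice of the query.* Put each word in each $A_i$ independently with probability $1/n$. For a $Z$-spread set $P\in\mathcal P$, let $\varphi_0$ and $\varphi_1$ be the fractions of its points with no token and with exactly one token outside $Z$. Then
$$\mathbb E\varphi_0=(1-1/n)^{n-|Z|}\ge\tfrac14,\qquad(n-1)\,\mathbb E\varphi_1=(n-|Z|)\,\mathbb E\varphi_0.$$

McDiarmid's (1989) inequality applies to a function of independent variables that changes by at most $w_j$ when the $j$th variable changes. The function deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/\sum_jw_j^2)$.

For $i\notin Z$, changing whether $\omega\in A_i$ changes $\varphi_0$ and $\varphi_1$ by at most the fraction of $P$ with $u_i=\omega$. These fractions are at most $K/M$ and sum to at most $n$, so $\sum_jw_j^2\le nK/M$. With $\delta=1/(20n)$, the probability of a larger deviation anywhere in $\mathcal P$ is at most
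$$4|V|^{4k+13}\exp\big(-M^{1-\varepsilon}/(200n^3)\big).$$
Since $k\le2nM^{1-2\varepsilon}$, the logarithm of the prefactor is at most $23n^2M^{1-2\varepsilon}\ln M$. By (12), the probability is less than one.

Fix a query with no such deviation. Throughout $\mathcal P$ we then have
$$\varphi_0\ge\tfrac15,\qquad\big|(n-1)\varphi_1-(n-|Z|)\varphi_0\big|\le2n\delta\le\varphi_0.$$
Let $\#_0(E)$ and $\#_1(E)$ count the points of a set $E$ with no token and with exactly one token. If $P\in\mathcal P$ and $\#_0(P)>0$, none of the fixed words of $P$ is a token. Therefore $\#_0(P)\ge|P|/5$ and
$$(n-|Z|-1)\,\#_0(P)\le(n-1)\,\#_1(P)\le(n+1)\,\#_0(P).\tag{13}$$
The left inequality also holds when $\#_0(P)=0$. The set $V$ has no fixed words, so $\#_0(V)\ge|V|/5$ and $\#_1(V)>0$. In particular, the query belongs to the family.

*Bounding the certificate.* Let $\beta=n-\gamma$ be certified with $s$ leaves, so that $\gamma\ge1$. Set
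$$d_1=\log_K(6s),\qquad d_2=\log_K\big(5n(m+1)M^{d_1}\big).$$
We show that $\gamma\ge n/(d_2+3)$. We may assume $d_2+3\le n$.

The sets $H$ of Lemma 1 cover $V$, so one of them has $\#_0(H)\ge|V|/(5s)>K^{-d_1}|V|$. Hence some $d_1$-piece $P$ of this $H$ has $\#_0(P)>0$. It follows that
$$\#_0(P)\ge\tfrac15M^{-d_1}|V|=n(m+1)K^{-d_2}|V|.\tag{14}$$

For any $E\in\mathcal E$, sum the left inequality of (13) over the $d_2$-pieces of $P\cap E$. This gives
$$(n-1)\,\#_1(P\cap E)\ge(n-d_2-1)\big(\#_0(P\cap E)-K^{-d_2}|V|\big).$$
Apply this to $E=\{u\in H:\psi_h(u)\ge\theta\}$, integrate over $\theta\in(0,\gamma]$, and sum over $h=0,\dots,m$. By (5), the nonnegative functions $\psi_h$ sum to $\gamma$ at points with no token, and to $\gamma-1$ at points with one token. Using (14), we obtain
$$(\gamma-1)(n-1)\,\#_1(P)\ge(n-d_2-1)\,\gamma\,(1-1/n)\,\#_0(P)\ge(n-d_2-2)\,\gamma\,\#_0(P).$$
The right inequality of (13) now yields $(\gamma-1)(n+1)\ge(n-d_2-2)\gamma$, that is, $\gamma\ge(n+1)/(d_2+3)$.

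Finally, by (12),
$$d_2\le\varepsilon^{-2}\log_M(60nsm)\le3\varepsilon^{-2}\log_N(Nsm).$$
Since $\varepsilon^{-2}>3$, we get $d_2+3\le4\varepsilon^{-2}\log_N(Nsm)$, which proves the claim. ∎

### D. Proof of Theorem 3

Let $c$ be the objective. We use the following fact, which can be checked at the vertices. If an affine function $\ell$ is nonnegative on a polytope and $c\ge\beta$ wherever $\ell=0$ on it, then $c+\Lambda\ell\ge\beta$ on the whole polytope for all large $\Lambda$.

For a node of the search tree, let $\ell$ be the sum of $y_v$ over the variables fixed to zero and of $1-y_v$ over those fixed to one. Call the node *settled* if $c\ge\beta$ on the face $\ell=0$ of the current relaxation. The leaves are settled initially, and adding cuts keeps a node settled. It suffices to show that $D$ cuts settle a node whose two children are settled.

Suppose the node branches on $y_v$, where $v$ is reached by $d\le D$ splits in tree $t$. Put $e_i=1-\lambda_{ti}$ if the path to $v$ goes left at level $i$, and $e_i=\lambda_{ti}$ otherwise. By (1) and (2),
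$$e_i=1\ \Rightarrow\ y_v=0,\qquad\qquad e_1=\dots=e_d=0\ \Rightarrow\ y_v=1.$$

Let $\ell_i=\ell+e_1+\dots+e_i$. Since the child $y_v=1$ is settled, $c\ge\beta$ where $\ell_d=0$.

Assume that $c\ge\beta$ where $\ell_i=0$. Since the child $y_v=0$ is settled, we also have $c\ge\beta$ where $\ell_{i-1}=0$ and $e_i=1$. For large $\Lambda$, the inequality
$$c+\Lambda\ell_{i-1}\ge\beta$$
therefore holds on both faces $e_i=0$ and $e_i=1$. It is a lift-and-project cut on $\lambda_{ti}$. After adding it, $c\ge\beta$ where $\ell_{i-1}=0$.

Doing this for $i=d,\dots,1$ settles the node. There are $s-1$ internal nodes, and $\ell\equiv0$ at the root. ∎
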